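# Equilibrium Lookahead in Markov Decision Processes with Time-Varying Geometric Discounting

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Markov decision process (MDP) with time-varying geometric discounting, each time step is a player with its own discount factor, and behavior is described by a subgame perfect equilibrium (SPE). We ask how far into the future the agent must know its discount factors in order to play an $\epsilon$-SPE. Suppose that rewards lie in $[0,1]$ and that the discount factor is monotone in time and at most $1-1/H$. We show that the worst-case answer is $\Theta(H^2/\epsilon)$ steps, however slowly the discount factor converges. For deterministic MDPs with $n$ states, constant $H$ and exponentially small $\epsilon$, it is $n^{\Theta(\log n)}$. Our upper bounds yield an algorithm whose running time is polynomial in the input size, $H$ and $1/\epsilon$, where the known algorithm can take exponential time. When $\epsilon$ is written in binary, the problem is PSPACE-complete for *every* fixed discount function that is positive, strictly monotone, computable in polynomial time and bounded away from $1$.

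## 1 Introduction

Since the work of Strotz (1955) and Pollak (1968), an agent whose preferences change has been modeled as a sequence of players, each responding optimally to the later ones. Gan et al. (2023) studied this game in MDPs. In their model, player $t$ discounts geometrically with its own factor $g(t)$, and all players know the whole function $g$. They constructed an SPE, proved that finding its first action is EXPTIME-hard, and gave an algorithm for $\epsilon$-SPEs.

Knowing all of $g$ is a strong requirement. People may foresee how patient they will be next year, but hardly how patient they will be in fifty years. One might hope that discounting makes the distant values of $g$ irrelevant: if $g\le 1-1/H$, then rewards more than about $H\log(H/\epsilon)$ steps away are worth less than $\epsilon$. Gan et al. explain why this argument fails. Each player depends on the next few players, who depend on the next few, and so on. Their algorithm therefore asks an oracle for a time after which $g$ stays almost constant forever, and works backward from there. That time can be exponential in the input size, and no finite number of values of $g$ reveals it.

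In this paper, we determine how many future values of $g$ the agent needs. We call this number the *lookahead*. Influence can travel much farther than any single player looks, but it has to be renewed along the way. Each renewal requires two nearby players to disagree by about $\epsilon$, and a monotone discount function allows only a limited total amount of disagreement.

### 1.1 Contributions

- We prove that the worst-case lookahead for monotone discount functions is $\Theta(H^2/\epsilon)$. More generally, if $1/(1-g(t))$ has total variation at most $W$, it is of order $HW/\epsilon$, up to an additive $O(H\log(H/\epsilon))$. The rate of convergence of $g$ plays no role (Theorems 3.1 and 4.1).

- We give a second bound, which is polylogarithmic in $1/\epsilon$ and linear in the number of *degenerate points* of Gan et al. For deterministic MDPs it is quasi-polynomial, and we prove a matching lower bound (Theorems 3.1 and 4.2).

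- We compute an $\epsilon$-SPE for any monotone $g$ in time polynomial in the input size, $H$ and $1/\epsilon$, without a convergence oracle. For the down-step functions of Gan et al., the time is polynomial in the input size, $H$ and $\log(1/\epsilon)$, whereas their bound is exponential (Theorem 5.1).

- We prove PSPACE-completeness when $\epsilon$ is given in binary, for fixed discount functions as simple as $g(t)=\frac12+\frac1{t+3}$. The earlier hardness result concerns exact equilibria and needs $g$ to be part of the input (Theorem 5.3).

### 1.2 Related Work

After Gan et al. (2023), the closest work is that of Lattimore and Hutter (2011), who proved that an SPE exists for general age-dependent discounting. Their Theorem 15 bounds the regret of a *naive* agent by the summed distances between consecutive discount vectors. Our first upper bound measures change in the same way, but it applies to equilibrium play and is local in time. Equilibria in which stopping and continuing alternate appear in their Example 19 and in work on present bias (O'Donoghue and Rabin 1999). Our lower bounds make this pattern robust to $\epsilon$ errors.

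Forecast horizons are a classical subject for a single objective (Bean and Smith 1984; Chand et al. 2002). Fudenberg and Levine (1983) approximate infinite games by truncations when the distant future matters little to all players at once. That condition fails here, since each player measures utility from its own time. To our knowledge, the lookahead needed for equilibrium play in this model has not been studied.

The piecewise dependence of optimal policies on a constant discount factor is well known (Smallwood 1966; Feinberg and He 2026). For deterministic MDPs we use two tools from parametric shortest paths: the halving argument of Gusfield (1980) and the lower bound of Carstensen (1983).

Our hardness proof represents numbers by state values, as Balaji et al. (2019) do for exact value iteration. It uses nearly indifferent players as gates, as in PPAD-hardness proofs (Daskalakis et al. 2009). The new step is to make one small, stationary MDP keep exponentially many players with different discount factors nearly indifferent.

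## 2 The Model

We follow Gan et al. (2023). An MDP $\mathcal M=(S,A,R,P,s_{\rm start})$ has $n$ states, $m$ state-action pairs, and rewards in $[0,1]$. A *static policy* chooses an action in each state. A *dynamic policy* $\boldsymbol\pi=(\pi_t)_{t\ge0}$ is a sequence of static policies. Our algorithms produce deterministic policies, and our lower bounds hold even if the $\pi_t$ randomize. Let
$$V^{\boldsymbol\pi}_{\gamma,t}(s)=\mathbb E\Big[\sum_{k\ge0}\gamma^kR(s_{t+k},a_{t+k})\ \Big|\ s_t=s,\boldsymbol\pi\Big],$$
and let $Q^{\boldsymbol\pi}_{\gamma,t}(s,a)$ be the same expectation when $a_t$ is set to $a$.

Throughout, $H\ge2$ is an integer, $\bar\gamma=1-1/H$, $\epsilon\in(0,1]$, and logarithms have base $2$.

### 2.1 Constant Discount Factors and Degenerate Points

For a constant factor $\gamma\le\bar\gamma$, let $V^*_\gamma$ and $Q^*_\gamma$ be the optimal value function and Q-function. The *gap* of an action is
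$$c_\gamma(s,a)=V^*_\gamma(s)-Q^*_\gamma(s,a)\in[0,H].$$

Two static policies are *equivalent* if their values agree for all states and discount factors. A discount factor is *degenerate* if two inequivalent policies are optimal for it. The set $\Gamma$ of degenerate points is finite (Gan et al. 2023).

Let $N$ be the least number of closed intervals that cover $[0,\bar\gamma]$ such that, on each interval, one static policy is optimal throughout. Then $N\le|\Gamma|+1$. Indeed, each static policy is optimal on a closed set, and outside $\Gamma$ the sets of inequivalent policies are disjoint. By connectedness, each component of $[0,\bar\gamma]\setminus\Gamma$ lies in one of these finitely many sets.

### 2.2 Equilibria and Lookahead

Given a discount function $g:\mathbb N\to[0,1)$, the most that player $t$ can gain by deviating is
$$\Delta_t=\max_{s,a}\big(Q^{\boldsymbol\pi}_{g(t),t}(s,a)-V^{\boldsymbol\pi}_{g(t),t}(s)\big).$$
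The policy $\boldsymbol\pi$ is an *$\epsilon$-SPE* if $\Delta_t\le\epsilon$ for all $t$.

Write $h(t)=1/(1-g(t))$. Let $\mathrm{Var}(H,W)$ be the class of functions $g\le\bar\gamma$ with $\sum_t|h(t+1)-h(t)|\le W$. Let $\mathrm{Mon}(H)$ be the class of monotone functions $g\le\bar\gamma$. Note that $\mathrm{Mon}(H)\subseteq\mathrm{Var}(H,H)$.

**Definition 2.1 (Lookahead).** For a class $\mathcal G$ of discount functions, $L(\mathcal M,\mathcal G,\epsilon)$ is the least $L$ with the following property. One can assign an $\epsilon$-SPE $\boldsymbol\pi^g$ to every $g\in\mathcal G$ so that, for every $t$, the static policy $\pi^g_t$ depends on $g$ only through $g(0),\dots,g(t+L)$.

### 2.3 An Illustrating Example

We use signed rewards in this example. At times $0$, $2$ and $4$, the agent may stop forever or accept an offer. The offers cost $0.19$, $0.49$ and $0.79$, respectively, and each pays $1$ a step later. Let $g(0)=0.2$ and $g(2)=0.5$.

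Suppose that $g(4)=0.8$. Then player $4$ accepts. Player $2$ values accepting at $0.01+0.5^2(0.5-0.79)<0$ and stops. Knowing this, player $0$ accepts.

Suppose instead that $g(4)=0.5$. Then player $4$ stops, so player $2$ accepts. Player $0$ now values accepting at $0.01+0.2^2(0.2-0.49)<0$ and stops.

The first action thus depends on $g(4)$, although the third offer is taken in neither case. Its influence reaches player $0$ through the decision of player $2$. Section 4 shows that such a chain can be long without the incentives becoming weak.

## 3 Sufficiency of a Finite Lookahead

We fix the parameters
$$\ell=\lceil\log(2H/\epsilon)\rceil,\qquad \Lambda=2^\ell,\qquad K=8H\ell,\qquad \eta=H\Lambda^{-8}.$$
We have $\Lambda\ge4$, $H+1\le\Lambda$ and $K+2\le2\Lambda^2+2\le\Lambda^3$. Hence
$$\bar\gamma^KH\le\eta\qquad\text{and}\qquad\Lambda^2(H+1)(K+2)\eta\le\epsilon/2.\tag{1}$$

**Theorem 3.1.** *The following bounds hold for every MDP $\mathcal M$.*

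1. *$L(\mathcal M,\mathrm{Var}(H,W),\epsilon)=O(HW/\epsilon+K)$. In particular, $L(\mathcal M,\mathrm{Mon}(H),\epsilon)=O(H^2/\epsilon)$.*
2. *$L(\mathcal M,\mathrm{Mon}(H),\epsilon)=O(K^2+KmnN)$. If transitions are deterministic, then $N\le n^{O(\log n)}$.*

### 3.1 Proof of Theorem 3.1

We cut the game at times around which preferences change little. Each player before a cut acts as if it will receive its own optimal value from the cut onward. The main task is to show that the players after the cut make this belief nearly correct, whatever happens later.

For a dynamic policy $\boldsymbol\pi$ and $\gamma\le\bar\gamma$, define the regret
$$\mathrm{Reg}_t(\gamma)=\max_s\big(V^*_\gamma(s)-V^{\boldsymbol\pi}_{\gamma,t}(s)\big)\in[0,H].$$
Player $t$ can deviate to an action whose gap for the factor $g(t)$ is zero. It follows that
$$\mathrm{Reg}_t(g(t))\le\Delta_t+\bar\gamma\,\mathrm{Reg}_{t+1}(g(t)).\tag{2}$$

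To iterate (2), we must pass from one player's regret to the next player's. We do this in two ways, one additive and one multiplicative. For the latter, consider the $m+1$ positive functions
$$f_0(\gamma)=\max\{\gamma,\eta/H\}^K,\qquad f_{s,a}(\gamma)=\max\{c_\gamma(s,a),\eta\},$$
and the pseudometric $d(\gamma,\gamma')=\sum_f|\log f(\gamma)-\log f(\gamma')|$, where $f$ ranges over these functions.

**Lemma 3.2.** *For every dynamic policy, every $t$, and all $\gamma,\gamma'\le\bar\gamma$,*
$$\mathrm{Reg}_t(\gamma)\le\mathrm{Reg}_t(\gamma')+\Big|\frac1{1-\gamma}-\frac1{1-\gamma'}\Big|,\tag{3}$$
$$\mathrm{Reg}_t(\gamma)\le2^{d(\gamma,\gamma')}\big(\mathrm{Reg}_t(\gamma')+(K+1)\eta\big).\tag{4}$$

*Proof.* Passing from the smaller factor to the larger one raises the value of every policy by an amount between $0$ and $\sum_k|\gamma^k-\gamma'^k|$. The same then holds for the optimal value, which gives (3).

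For (4), telescoping gives
$$V^*_\gamma(s)-V^{\boldsymbol\pi}_{\gamma,t}(s)=\mathbb E\sum_{k\ge0}\gamma^kc_\gamma(s_{t+k},a_{t+k}).$$
All terms are nonnegative, and the law of the trajectory does not depend on $\gamma$. The terms with $k\ge K$ contribute at most $\gamma^K\mathrm{Reg}_{t+K}(\gamma)\le\eta$.

For $k<K$ and a pair $(s,a)$, put $\psi(\gamma)=\max\{\gamma,\eta/H\}^kf_{s,a}(\gamma)$. Then
$$\gamma^kc_\gamma(s,a)\le\psi(\gamma)\le\gamma^kc_\gamma(s,a)+\eta.$$
The second inequality is immediate if $k=0$ or $\gamma\ge\eta/H$, and otherwise $\psi(\gamma)\le(\eta/H)H$. By the definition of $d$, we also have $\psi(\gamma)\le2^{d(\gamma,\gamma')}\psi(\gamma')$. Therefore
$$\gamma^kc_\gamma(s,a)\le2^{d(\gamma,\gamma')}\big(\gamma'^kc_{\gamma'}(s,a)+\eta\big).$$
Summing over $k<K$ and taking expectations proves (4). ∎

Write $\delta_u=|h(u+1)-h(u)|$ and $d_u=d(g(u),g(u+1))$.

**Definition 3.3 (Quiet time).** A time $\tau\ge K$ is *quiet* if
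$$\omega_1(\tau):=\sum_{u=\tau-K}^{\tau+K-1}\bar\gamma^{|u-\tau|}\delta_u\le\frac\epsilon2\qquad\text{or}\qquad\omega_2(\tau):=\sum_{u=\tau-K}^{\tau+K-1}d_u\le\ell.$$

**Lemma 3.4.** *The number of times $\tau\ge K$ that are not quiet is at most*

- *$4HW/\epsilon$, if $g\in\mathrm{Var}(H,W)$;*
- *$16K(K+2mnN)$, if $g\in\mathrm{Mon}(H)$;*
- *$2Kk$, if $g\le\bar\gamma$ changes its value at most $k$ times.*

*Proof.* The first bound follows from $\sum_\tau\omega_1(\tau)\le2HW$. The third holds because each $\delta_u$ occurs in at most $2K$ of the sums $\omega_1(\tau)$.

For the second, consider an interval on which one static policy is optimal. By Cramer's rule, $c_\gamma(s,a)$ is a ratio of polynomials of degree at most $n$ on this interval, so it has at most $2n$ monotone pieces there. On each piece, $\log f_{s,a}$ varies by at most $\log(H/\eta)=8\ell$. The function $\log f_0$ is monotone and varies by at most $8\ell K$.

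Since $g$ is monotone, we obtain $\sum_ud_u\le8\ell(K+2mnN)$. Hence $\sum_\tau\omega_2(\tau)\le16K\ell(K+2mnN)$, while every time that is not quiet has $\omega_2(\tau)>\ell$. ∎

Let $B$ be the least integer exceeding the applicable bound in Lemma 3.4. Any $B$ consecutive times from $K$ onward then include a quiet one.

> **Algorithm 1: Computing the static policy $\pi_t$ of an $\epsilon$-SPE**
>
> 1. Divide $\mathbb N$ into consecutive blocks of length $B+2K$. The *cut* of a block is the first quiet time among its $B$ central times.
> 2. Find the first cut $\tau>t$.
> 3. For $u=\tau-1,\tau-2,\dots,t$, set $\gamma=g(u)$ and $e(u)=\min\{\tau,u+K\}$. For each state $s$, let $\pi_u(s)$ be the first action $a$ that maximizes
> $$\widetilde Q_u(s,a)=\mathbb E\Big[\sum_{i=u}^{e(u)-1}\gamma^{i-u}R(s_i,a_i)+\gamma^{e(u)-u}V^*_\gamma(s_{e(u)})\ \Big|\ s_u=s,\ a_u=a,\ \pi_{u+1},\dots,\pi_{e(u)-1}\Big].$$

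Runs of the algorithm for different $t$ are consistent with each other, so they define a single dynamic policy $\boldsymbol\pi$.

**Lemma 3.5.** *The policy $\boldsymbol\pi$ is an $\epsilon$-SPE.*

*Proof.* For every state and action, $\widetilde Q_t-Q^{\boldsymbol\pi}_{g(t),t}$ lies between $0$ and $\bar\gamma^{e(t)-t}\mathrm{Reg}_{e(t)}(g(t))$. Hence
$$\Delta_t\le\bar\gamma^{e(t)-t}\,\mathrm{Reg}_{e(t)}(g(t)).\tag{5}$$
If $e(t)=t+K$, this gives $\Delta_t\le\eta\le\epsilon$ by (1).

It remains to treat players $t$ with $\tau-K<t<\tau$ for some cut $\tau$. Cuts are at least $2K$ apart, so every player $u$ with $\tau\le u<\tau+K$ has $e(u)=u+K$ and thus $\Delta_u\le\eta$. Put $x_u=\mathrm{Reg}_u(g(u))$.

*Case 1: $\omega_1(\tau)\le\epsilon/2$.* By (2) and (3), we have $x_u\le\eta+\bar\gamma(x_{u+1}+\delta_u)$ for $\tau\le u<\tau+K$. Iterating, and using $\bar\gamma^Kx_{\tau+K}\le\eta$, gives
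$$x_\tau\le(H+1)\eta+\sum_{u=\tau}^{\tau+K-1}\bar\gamma^{u-\tau}\delta_u.$$
By (5), (3) and (1),
$$\Delta_t\le\bar\gamma^{\tau-t}\Big(x_\tau+\sum_{u=t}^{\tau-1}\delta_u\Big)\le(H+1)\eta+\omega_1(\tau)\le\epsilon.$$

*Case 2: $\omega_2(\tau)\le\ell$.* By (2) and (4), we have $x_u\le2^{d_u}(\bar\gamma x_{u+1}+(K+2)\eta)$ for $\tau\le u<\tau+K$. The product of the factors $2^{d_u}$ is at most $\Lambda$, so
$$x_\tau\le\Lambda\big(1+H(K+2)\big)\eta.$$
The triangle inequality gives $d(g(t),g(\tau))\le\ell$. By (5), (4) and (1),
$$\Delta_t\le\Lambda\big(x_\tau+(K+1)\eta\big)\le\Lambda^2(H+1)(K+2)\eta\le\epsilon.\qquad∎$$

The cut of a block depends only on the values of $g$ in that block. So Algorithm 1 reads $g$ only in the block of $t$ and in the next block, and its lookahead is less than $2B+4K$. Since $K=O(H^2/\epsilon)$, Theorem 3.1 follows from Lemmas 3.4 and 3.5 and the next lemma. All proofs omitted from the main text are given in the appendix.

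**Lemma 3.6.** *If transitions are deterministic, then $N\le n^{O(\log n)}$.*

## 4 Necessity of a Long Lookahead

To prove that the lookahead is at least $T$, it suffices to find two discount functions that agree before time $T$ and whose $\epsilon$-SPEs never share the same $\pi_0$. We do so by extending the example of Section 2.3.

**Theorem 4.1.** *Let $\epsilon\le2^{-24}$ and $W\ge2^{24}\epsilon$. There are deterministic MDPs $\mathcal M$ and $\mathcal M'$ with*
$$L(\mathcal M,\mathrm{Var}(H,W),\epsilon)\ge2^{-26}HW/\epsilon,\qquad L(\mathcal M',\mathrm{Mon}(H),\epsilon)\ge2^{-26}H^2/\epsilon.$$
*The second bound can be attained with nondecreasing functions alone, and with nonincreasing functions alone.*

*Proof.* We use rewards in $[-1,1]$ and analyze $2\epsilon$-SPEs. Replacing each reward $r$ by $(1+r)/2$ then halves all gains. Set
$$b=\lfloor H/2\rfloor\ge H/3,\qquad\theta=2^{17}\epsilon/b,\qquad\kappa=1/160,\qquad J=\lfloor2^{-24}W/\epsilon\rfloor\ge1.$$

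*The discount functions.* Choose $z_0,\dots,z_J\in[1/8,1/4]$ with $z_j-z_{j-1}=\sigma_j\theta$ and $\sigma_j\in\{-1,1\}$, and put $\sigma_0=1$. This is possible because $\theta\le1/8$. If $W=H$, then $J\theta\le1/8$, so the sequence can be chosen increasing or decreasing.

Let $g(t)=z_j^{1/b}$, where $j=\min\{\lfloor t/(2b)\rfloor,J\}$. Define $g'$ in the same way with $J-1$ in place of $J$. Both functions are at most $\bar\gamma$, because $\bar\gamma^b\ge1/2$.

On $[1/8,1/4]$, the derivative of $z\mapsto1/(1-z^{1/b})$ is at most $8H^2/b$. Each jump therefore changes $h$ by at most $8H^2\theta/b\le2^{24}\epsilon$, and so $g,g'\in\mathrm{Var}(H,W)$. The two functions agree before time $2bJ$, and $2bJ\ge2^{-26}HW/\epsilon$.

*The MDP.* There are decision states $s_0=s_{\rm start},s_1,\dots,s_J$ and a sink $s_{J+1}$ with reward $0$. In $s_i$, the action *stop* leads to the sink with reward $0$. The action *continue* starts a forced path of $2b$ steps to $s_{i+1}$. The first $b$ steps of this path pay $\kappa\theta-\sigma_iz_i$ each, and the last $b$ pay $\sigma_i$ each. To a player with $\gamma^b=z\in[1/8,1/4]$, the path is worth
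$$Z\big(\kappa\theta+\sigma_i(z-z_i)\big),\qquad\text{where }Z=\sum_{k<b}\gamma^k\ge b/8.$$

*The equilibria.* Fix a $2\epsilon$-SPE for $g$ or for $g'$. Let $q_j$ be the probability that player $2bj$ continues in $s_j$. For $j<J$, this player values continuing at
$$Z\theta\Big[\kappa+\sum_{k=1}^{J-j}z_j^{2k}q_{j+1}\cdots q_{j+k}\Big(\kappa+\sigma_{j+k}\frac{z_j-z_{j+k}}\theta\Big)\Big].$$
For $k=1$, the inner parenthesis equals $\kappa-1$. For every $k$, its absolute value is at most $k+\kappa$. The value of continuing can therefore be written as $Z\theta(\kappa-q_{j+1}z_j^2w_j)$, where
$$|w_j-1|\le\kappa+\sum_{k\ge2}(k+\kappa)16^{1-k}<\tfrac15.$$
In particular, $z_j^2w_j\in[1/80,\,3/40]$. So the value of continuing is at least $Z\theta/320$ if $q_{j+1}\le1/24$, and at most $-Z\theta/320$ if $q_{j+1}\ge23/24$.

Stopping is worth $0$, and $Z\theta/320\ge48\epsilon$. In both cases, the worse action therefore has probability at most $1/24$:
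$$q_{j+1}\le\tfrac1{24}\ \Longrightarrow\ q_j\ge\tfrac{23}{24},\qquad q_{j+1}\ge\tfrac{23}{24}\ \Longrightarrow\ q_j\le\tfrac1{24}.$$

Player $2bJ$ values continuing at $Z\theta\kappa$ under $g$ and at $Z\theta(\kappa-1)$ under $g'$. Hence $q_J\ge23/24$ under $g$, and $q_J\le1/24$ under $g'$. By backward induction, one of the two functions forces $q_0\ge23/24$ and the other forces $q_0\le1/24$. ∎

These MDPs have about as many states as the lookahead they force. The next result reuses states. It shows that the factor $N$ in Theorem 3.1 cannot be replaced by a polynomial, and that the quasi-polynomial bound is tight.

**Theorem 4.2.** *For infinitely many $n$, there is a deterministic MDP $\mathcal M$ with $n$ states and $m=O(n)$, and an accuracy $\epsilon=2^{-n^{O(1)}}$, such that $L(\mathcal M,\mathrm{Mon}(3),\epsilon)\ge n^{\Omega(\log n)}$.*

## 5 Complexity of Approximate SPEs

In this section, the MDP has rational data. We call $g$ *efficient* if $g(u)$ is rational and can be computed exactly in time polynomial in the binary length of $u$. If $g$ is part of the input, this time may also depend polynomially on the length of its description.

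### 5.1 Computing an $\epsilon$-SPE

An equilibrium is an infinite object, so we compute its component $\pi_t$ for a requested time $t$. All answers belong to the same equilibrium. Let $I$ be the total binary length of $\mathcal M$, $g$, $t$ and $\epsilon$.

**Theorem 5.1.** *Let $g\le\bar\gamma$ be efficient. Algorithm 1 computes $\pi_t$ in time*

- *$\mathrm{poly}(I,H)/\epsilon$, and in space $\mathrm{poly}(I,H)$, if $g$ is monotone;*
- *$n^{O(\log n)}\,\mathrm{poly}(I,H)$, if $g$ is monotone and transitions are deterministic;*
- *$\mathrm{poly}(I,H,k)$, if $g$ changes its value at most $k$ times.*

*Proof.* The values $V^*_\gamma$ can be computed by linear programming. Both $\omega_1(\tau)$ and $2^{\omega_2(\tau)}$ are rational, so quietness can be tested exactly. Each test, and each iteration of step 3, takes time $\mathrm{poly}(I,H,\log B)$. There are $O(B+K)$ tests and iterations. Between iterations, we store only some counters and the last $K$ static policies computed. The three bounds follow by choosing $B$ from Lemmas 3.4 and 3.6. ∎

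### 5.2 PSPACE-Completeness

We now fix $g$ and consider an approximate version of the problem SPE-Start of Gan et al. (2023), which asks whether some exact SPE begins with a given action.

**Definition 5.2 (Approx-SPE-Start for $g$).** An instance consists of an MDP, an action $a^\dagger$, and a rational $\epsilon>0$ in binary. In a yes-instance, every $\epsilon$-SPE plays $a^\dagger$ in $s_{\rm start}$ at time $0$ with probability at least $3/4$. In a no-instance, every $\epsilon$-SPE does so with probability at most $1/4$. The input is promised to be of one of these two kinds.

**Theorem 5.3.** *Let $g:\mathbb N\to(0,1)$ be any fixed, efficient, strictly monotone function. Then Approx-SPE-Start for $g$ is PSPACE-hard, and so is SPE-Start with this fixed $g$. If $\sup_tg(t)<1$, then Approx-SPE-Start for $g$ is PSPACE-complete.*

Membership in PSPACE follows from Theorem 5.1. An exact SPE exists (Lattimore and Hutter 2011) and is an $\epsilon$-SPE, so hardness of the approximate problem implies hardness of the exact one. It remains to prove the former.

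Our MDPs have a sink with reward $0$, and one state that pays $1$ and leads to the sink. All other rewards are $0$. The total reward of every trajectory is therefore in $[0,1]$.

A *wire* is a pair of states $w=(w^+,w^-)$. Under a given policy, it carries the *signal*
$$[w]_t(\gamma)=V^{\boldsymbol\pi}_{\gamma,t}(w^+)-V^{\boldsymbol\pi}_{\gamma,t}(w^-)\in[-1,1].$$
The rewarding state and the sink form a wire $U_0$ with signal $1$. We build new wires $v$ in two ways.

- **Mixture.** Given rationals $\alpha_i$ with $\sum_i|\alpha_i|\le1$, each state of $v=\mathrm{mix}(\sum_i\alpha_iw_i)$ has one action. With probability $|\alpha_i|$, the state $v^\pm$ moves to $w_i^\pm$ if $\alpha_i>0$, and to $w_i^\mp$ otherwise. The remaining probability goes to the sink. Thus $[v]_t(\gamma)=\gamma\sum_i\alpha_i[w_i]_{t+1}(\gamma)$.

- **Switch.** In $v=\mathrm{sw}(w)$, the state $v^+$ has an action *on* leading to $w^+$ and an action *off* leading to $w^-$. The state $v^-$ always leads to $w^-$. Thus $[v]_t(\gamma)$ equals $\gamma[w]_{t+1}(\gamma)$ if the switch is on at time $t$, and $0$ if it is off. For player $t$, the advantage of on over off is $g(t)[w]_{t+1}(g(t))$.

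A *plan* prescribes on or off for finitely many pairs consisting of a time and a switch. It has *margin* $\mu$ if each prescribed action is better than the alternative by at least $\mu$ for the acting player, under every policy that follows the plan at all later times.

**Lemma 5.4.** *Suppose that a plan has margin $\mu\in(0,1]$ and involves only times less than $T_0$. For $\epsilon=\mu^2/(8T_0)$, every $\epsilon$-SPE takes each prescribed action with probability at least $3/4$.*

*Proof.* We show by backward induction that each prescription is violated with probability at most $\mu/(4T_0)$. Suppose that this holds after time $t$. Couple the equilibrium with the policy obtained from it by imposing the plan after time $t$. The two trajectories differ with probability at most $\mu/4$, so the Q-values of player $t$ differ by at most $\mu/4$. In the equilibrium, a prescribed action at time $t$ is therefore better by at least $\mu/2$. The alternative then has probability at most $2\epsilon/\mu=\mu/(4T_0)$. ∎

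Because $g$ is efficient, positive and strictly monotone, there is an integer polynomial $p=p(r)$ such that
$$g(u)\ge2^{-p}\quad\text{and}\quad|g(u+1)-g(u)|\ge2^{2-p}\qquad\text{for all }u\le2^{r+1}.\tag{6}$$
Let $\chi=1$ if $g$ increases and $\chi=-1$ if it decreases.

A player's discount factor identifies the time. The next lemma uses this fact to make a stationary MDP produce any efficiently computable function of time.

**Lemma 5.5 (Clock).** *Suppose that we are given a Boolean circuit mapping $r$-bit numbers $t$ to nonnegative integers $F_1(t),F_2(t),F_3(t)$. In polynomial time, we can construct wires $C_1,C_2,C_3$, rationals $\rho,\mu_0\in(0,1]$, a polynomially bounded integer $D$, and an integer $T_0$ with the following property. There is a plan with margin $\mu_0$, involving only times less than $T_0$, such that*
$$[C_i]_t(\gamma)=\rho\gamma^DF_i(t)$$
*for all $t<2^r$, all $\gamma$, and all policies that follow the plan after time $t$.*

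*Proof of Theorem 5.3.* A *NOR network* is a map $\Phi:\{0,1\}^k\to\{0,1\}^k$ with $\Phi(x)_i=\mathrm{NOR}(x_{a(i)},x_{b(i)})$. Given $\Phi$, a vector $x^0$ and a number $T$ in binary, it is PSPACE-hard to decide whether $\Phi^T(x^0)_1=1$. To see this, take a layered NOR circuit that performs one step of a polynomial-space machine and fixes halting configurations, and feed its outputs back to its inputs. We reduce from this problem, running the network backward in time.

*A wire that leaves the acting player indifferent.* Write $g(t)=\mathrm{num}_t/\mathrm{den}_t$ with positive integers. Let $r$ be least with $2^r>2T+4$. Apply Lemma 5.5 to
$$F_1(u)=\mathrm{num}_{u-3},\qquad F_2(u)=\mathrm{den}_{u-4},\qquad F_3(u)=\mathbf 1[u=2T+2],$$
where negative indices give $0$. Define
$$E=\mathrm{mix}\big(\tfrac\chi2C_1-\tfrac\chi2\,\mathrm{mix}(C_2)\big),\qquad Y=\mathrm{mix}\big(\mathrm{mix}(\tfrac14E)\big).$$
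When the clock's plan is followed, we have, for $0\le t\le2T$,
$$[E]_{t+2}(\gamma)=\tfrac12\rho\gamma^{D+1}\,\mathrm{den}_t\cdot\chi\,(g(t)-\gamma),\qquad[Y]_t(\gamma)=\tfrac14\gamma^2[E]_{t+2}(\gamma).$$
Both signals vanish at $\gamma=g(t)$. They are positive for earlier players. In particular, (6) gives
$$[Y]_t(g(t-2))\ge\nu:=\rho\,2^{-p(D+4)-3}\qquad\text{for }2\le t\le2T.\tag{7}$$
A tiny additional signal can therefore decide the choice of player $t$, while that choice matters much more to player $t-2$. This is what keeps the computation from fading.

*The network.* Put $\lambda=\nu/12$. For $i=1,\dots,k$, create the wires
$$Z_i=\mathrm{mix}\Big(\tfrac14E+\tfrac14(2x^0_i-1)C_3+\lambda\big(\tfrac12Y-X_{a(i)}-X_{b(i)}\big)\Big),\qquad X_i=\mathrm{sw}(Z_i).$$
These definitions refer to each other, which simply means that the MDP has cycles. Extend the clock's plan as follows: for $0\le j\le T$, the switch $X_i$ is on at time $2j$ exactly when $\Phi^{T-j}(x^0)_i=1$.

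*The margin.* Write $G_{i,t}=\frac12[Y]_t-[X_{a(i)}]_t-[X_{b(i)}]_t$. Under every policy we have $|G_{i,t}|\le3$, and hence $\lambda|G_{i,t}|\le\nu/4$. For an even $t\le2T$ and any policy that follows the plan after time $t$,
$$\gamma[Z_i]_{t+1}(\gamma)=[Y]_t(\gamma)+\gamma^2\Big(\tfrac14(2x_i^0-1)\rho\gamma^D\,\mathbf 1[t=2T]+\lambda G_{i,t+2}(\gamma)\Big).\tag{8}$$
The advantage of on for player $t$ is the value of (8) at $\gamma=g(t)$, where the first term vanishes.

Suppose that $t=2T$. Since $\rho\gamma^D/4\ge\nu$, the advantage has the sign of $2x_i^0-1$ and absolute value at least $3\gamma^2\nu/4$.

Now suppose that $t<2T$. Put $\gamma=g(t)$ and $y=[Y]_{t+2}(\gamma)$, so that $y\ge\nu$ by (7). A switch $X_j$ that is off at time $t+2$ has signal $0$. If it is on, its signal is given by (8) with $t+2$ in place of $t$. The indicator term is then nonnegative, because a switch that is on at time $2T$ has $x_j^0=1$. So the signal is at least $y-\nu/4\ge3y/4$.

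It follows that $G_{i,t+2}(\gamma)=y/2$ if both inputs of gate $i$ are off, and $G_{i,t+2}(\gamma)\le-y/4$ otherwise. Player $t$ therefore prefers the NOR of the two inputs by at least $\gamma^2\lambda\nu/4$.

No transition leads from the clock to the network, so the clock keeps its margin. The whole plan has margin $\mu=\min\{\mu_0,\,2^{-2p}\nu^2/48\}$, and its times are less than $\max\{T_0,2T+1\}$. Lemma 5.4 supplies an $\epsilon$ of polynomial binary length. Take $s_{\rm start}=X_1^+$ and $a^\dagger=\text{on}$. The result is a yes-instance if $\Phi^T(x^0)_1=1$, and a no-instance otherwise. ∎

**Remark.** The reduction uses stochastic transitions. When $\sup_t g(t)<1$, Theorem 5.1 shows that they cannot be avoided unless every problem in PSPACE can be solved in quasi-polynomial time.

## 6 Conclusion

An agent with monotone discounting can play an approximate equilibrium without knowing the limit of its discount factor or how fast the limit is approached. A lookahead of order $H^2/\epsilon$ is sufficient and, in the worst case, necessary. For constant $H$, equilibria can be computed in polynomial time at inverse-polynomial accuracy, and the problem becomes PSPACE-complete at exponentially small accuracy.

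Two questions remain open. Our running times are polynomial in $H$, and we do not know when this can be improved to $\log H$. We also do not know whether the deterministic case can be solved in polynomial time for a fixed, efficient, monotone $g$.

## References

- N. Balaji, S. Kiefer, P. Novotný, G. A. Pérez, and M. Shirmohammadi. On the complexity of value iteration. *ICALP*, 2019. arXiv:1807.04920.
- J. C. Bean and R. L. Smith. Conditions for the existence of planning horizons. *Mathematics of Operations Research*, 9(3), 1984.
- P. J. Carstensen. *The Complexity of Some Problems in Parametric Linear and Combinatorial Programming*. PhD thesis, University of Michigan, 1983.
- S. Chand, V. N. Hsu, and S. Sethi. Forecast, solution, and rolling horizons in operations management problems: a classified bibliography. *Manufacturing & Service Operations Management*, 4(1), 2002.
- C. Daskalakis, P. W. Goldberg, and C. H. Papadimitriou. The complexity of computing a Nash equilibrium. *SIAM Journal on Computing*, 39(1), 2009.
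- E. A. Feinberg and G. He. Differential properties of objective and value functions for discounted Markov decision processes with finite state and action sets. arXiv:2610.39326, 2026.
- D. Fudenberg and D. Levine. Subgame-perfect equilibria of finite- and infinite-horizon games. *Journal of Economic Theory*, 31(2), 1983.
- K. Gajjar and J. Radhakrishnan. Parametric shortest paths in planar graphs. *FOCS*, 2019.
- J. Gan, A. Hennes, R. Majumdar, D. Mandal, and G. Radanovic. Markov decision processes with time-varying geometric discounting. *AAAI*, 2023. arXiv:2307.10491.
- D. Gusfield. *Sensitivity Analysis for Combinatorial Optimization*. PhD thesis, University of California, Berkeley, 1980.
- T. Lattimore and M. Hutter. Time consistent discounting. *ALT*, 2011. arXiv:1107.5528. Journal version: General time consistent discounting, *Theoretical Computer Science*, 519, 2014.
- K. Mulmuley and P. Shah. A lower bound for the shortest path problem. *Journal of Computer and System Sciences*, 63(2), 2001.
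- T. O'Donoghue and M. Rabin. Doing it now or later. *American Economic Review*, 89(1), 1999.
- R. A. Pollak. Consistent planning. *Review of Economic Studies*, 35(2), 1968.
- R. D. Smallwood. Optimum policy regions for Markov processes with discounting. *Operations Research*, 14(4), 1966.
- R. H. Strotz. Myopia and inconsistency in dynamic utility maximization. *Review of Economic Studies*, 23(3), 1955.

## Appendix A: Sufficiency of a Finite Lookahead

*Proof of Lemma 3.6.* We adapt the argument of Gusfield (1980). If $n=1$ then $N=1$, so assume $n\ge2$. For $0\le k\le n$, let $F^k_{s,s'}(\gamma)$ be the largest discounted reward of a walk with exactly $k$ steps from $s$ to $s'$. We omit all terms for which no such walk exists.

Let $N_i$ be the least number of intervals into which $[0,\bar\gamma]$ can be divided so that, on each interval, every $F^k_{s,s'}$ with $k\le\min\{2^i,n\}$ is attained by a fixed walk. Then $N_0=1$. For $k\le\min\{2^{i+1},n\}$ and $j=\lfloor k/2\rfloor$,
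$$F^k_{s,s'}=\max_{s''}\big(F^j_{s,s''}+\gamma^jF^{k-j}_{s'',s'}\big).$$
On each of the $N_i$ intervals, all these maxima together involve $n^{O(1)}$ polynomials of degree at most $n$. Subdividing wherever two distinct ones meet gives $N_{i+1}\le n^{O(1)}N_i$. Hence $N_{\lceil\log n\rceil}\le n^{O(\log n)}$.

An optimal static policy follows a path and then repeats a cycle, so
$$V^*_\gamma(s)=\max_{s',\ 0\le j\le n,\ 1\le k\le n}\Big(F^j_{s,s'}+\frac{\gamma^j}{1-\gamma^k}F^k_{s',s'}\Big).$$
One more subdivision, by a factor $n^{O(1)}$, makes every $V^*_\gamma(s)$ a rational function on each interval. Every gap is then rational there as well. On such an interval, each state has an action whose gap vanishes at infinitely many points, and hence identically. These actions form a policy that is optimal on the whole interval. ∎

## Appendix B: Necessity of a Long Lookahead

We use the following result of Carstensen (1983), with the bound on the coefficients due to Mulmuley and Shah (2001); see also Gajjar and Radhakrishnan (2019).

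> For infinitely many $v$, there is a directed acyclic graph on $v$ vertices, with a source and a target, whose edges have weights $a_e+b_e\lambda$ with integer coefficients of $\mathrm{poly}(v)$ bits, such that the optimal weight of a source-target path is a piecewise linear function of $\lambda\in\mathbb R$ with $v^{\Omega(\log v)}$ pieces.

*Proof of Theorem 4.2.* By negating the weights, we take "optimal" to mean maximal. "Path" will mean a source-target path, and "poly" a polynomial in $v$. Delete the vertices that lie on no path. Subdivide edges, adding edges of weight zero, so that the graph is layered and every path has $d$ edges.

*Step 1: two graphs whose optima cross often.* Choose a rational sample point of poly bits in the interior of each linear piece. At that point, each path either has the optimal weight function or loses at least $2^{-\mathrm{poly}}$. Number the edges $1,2,\dots$, add $2^{-c-e}$ to $a_e$ for a sufficiently large $c=\mathrm{poly}$, and rescale to integers. Distinct paths now have distinct weight functions. Each sample point has a unique optimal path, and these paths are pairwise distinct.

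Mark each edge independently with probability $1/2$. Two distinct paths contain different parities of marked edges with probability $1/2$. So for some marking, at least half of the consecutive pairs of sample points have optimal paths of different parity. By recording the parity in the vertices and pruning, we obtain layered graphs $G_0$ and $G_1$ whose paths are the even paths and the odd paths, respectively.

Let $f_0$ and $f_1$ be their optimal weights. The piecewise linear function $f_0-f_1$ changes sign $v^{\Omega(\log v)}$ times. It therefore has zeros $\lambda_0<\dots<\lambda_J$ with positive right derivative, where $J\ge v^{\Omega(\log v)}$.

*Step 2: parameters.* Call a point a *crossing* if the weight functions of two distinct paths agree there. Each $\lambda_j$ is a crossing. Choose $C=2^{\mathrm{poly}}\ge1$ so that all crossings and all differences of slopes have absolute value at most $C$, and distinct crossings are at least $1/C$ apart. Put
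$$b=2d+1,\qquad\xi=\frac{3^{-b}}{20C^2},\qquad\zeta=\frac\xi{24C^2},\qquad\lambda_j'=\lambda_j+\xi.$$
The point $\lambda'_j$ is at distance at least $\xi$ from every crossing, and the coefficients are integers. Hence the optimal path of each graph at $\lambda'_j$ beats its other paths by at least $\xi$.

The weight of this path in $G_0$ minus the weight of this path in $G_1$ is a function $D_j(\lambda)=m_j(\lambda-\lambda_j)$ with $1\le m_j\le C$. Consequently,
$$\xi\le D_j(\lambda_j')\le C\xi,\qquad-2C^2\le D_i(\lambda_j')\le-\frac1{2C}\quad\text{for }i>j.\tag{9}$$

*Step 3: the MDP.* We identify $\lambda$ with the discount factor $\gamma=\frac12+\delta\lambda$. Replace each edge $e$ of layer $i\in\{0,\dots,d-1\}$ by two steps, with rewards $4^i(\delta a_e-b_e/2)$ and $4^ib_e$. Discounted to the source, these two steps are worth $\delta(2\gamma)^{2i}(a_e+b_e\lambda)$. Choose $\delta=2^{-\mathrm{poly}}$ so small that, for all $|\lambda|\le C+1$, we have $\gamma\in[1/3,2/3]$ and the discounted reward of every path is within $\delta\xi/8$ of $\delta$ times its weight.

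Let $X$ be the target of $G_0$ and $Y$ the target of $G_1$. The starting state is $X$. In $X$, the action *continue* leads to the source of $G_0$, and *stop* leads to the source of $G_1$. The only action in $Y$ leads to the source of $G_1$. These three actions pay $0$. Play thus proceeds in rounds of $b$ steps. The MDP has $n=\mathrm{poly}$ states and $O(n)$ state-action pairs.

For $k\le J$, let $g_k$ equal $\frac12+\delta\lambda'_{\min\{j,k\}}$ throughout round $j$. Then $g_k\in\mathrm{Mon}(3)$.

*Step 4: the equilibria.* Fix an $\epsilon$-SPE for $g_k$. The players in one round share a discount factor, and all paths through one graph end in the same state at the same time. Summing their one-step losses shows that the expected discounted reward of a traversal is within $b\epsilon$ of the optimum for that factor. A suboptimal path loses at least $\delta\xi/2$, so the probability of taking one is at most $2b\epsilon/(\delta\xi)$.

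Let $\delta E_j(\lambda)$ be the expected reward of traversing $G_0$ in round $j$ minus that of traversing $G_1$, both discounted with the factor $\frac12+\delta\lambda$. For a sufficiently small $\epsilon=2^{-\mathrm{poly}}$, which we also take to be at most $\zeta\delta\xi/12$,
$$|E_j(\lambda)-D_{\min\{j,k\}}(\lambda)|\le\xi/2\qquad\text{for all }|\lambda|\le C+1.\tag{10}$$

Let $q_j$ be the probability of continuing in $X$ at the start of round $j$. For $j\le k$, the advantage of continuing for the acting player is $\delta\gamma\Sigma_j$, where $\gamma=\frac12+\delta\lambda_j'$ and
$$\Sigma_j=E_j(\lambda_j')+\sum_{i\ge1}\gamma^{ib}q_{j+1}\cdots q_{j+i}\,E_{j+i}(\lambda_j').$$
Whenever $|\Sigma_j|\ge\xi/4$, the worse action has probability at most $\zeta$.

By (9) and (10), all terms of $\Sigma_k$ are nonnegative and the first is at least $\xi/2$. Hence $q_k\ge1-\zeta$. For $j<k$, the first term lies in $[\xi/2,\,2C\xi]$, and every later $E_{j+i}(\lambda'_j)$ lies in $[-3C^2,\,-1/(4C)]$. Therefore
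$$\frac\xi2-6C^2q_{j+1}\ \le\ \Sigma_j\ \le\ 2C\xi-\frac{3^{-b}}{4C}\,q_{j+1}.$$
If $q_{j+1}\le\zeta$, then $\Sigma_j\ge\xi/4$ and so $q_j\ge1-\zeta$. If $q_{j+1}\ge1-\zeta$, then $\Sigma_j\le-\xi/2$ and so $q_j\le\zeta$. Thus $q_0\ge1-\zeta$ when $k$ is even, and $q_0\le\zeta$ when $k$ is odd.

The functions $g_{J-1}$ and $g_J$ agree before time $Jb$, so the lookahead is at least $Jb\ge n^{\Omega(\log n)}$. Finally, an affine rescaling moves the rewards into $[0,1]$ and divides $\epsilon$ by at most $2^{\mathrm{poly}}$. ∎

## Appendix C: PSPACE-Hardness

*Proof of Lemma 5.5.* By adding leading input bits that the circuit ignores, we may assume that $r$ exceeds a sufficiently large constant and that the circuit has size $O(r)$. Let $p=p(r)$ be as in (6).

*Step 1: a circuit that reads the time from $g$.* We build a layered circuit of depth $d=\mathrm{poly}(r)$. Put $o_k=3(d-k)+2$. A gate $v$ in layer $k$ has an affine form
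$$\varphi_v(y)=a_vy+b_v+\sum_wc_{vw}x_w$$
with integer coefficients, where $w$ ranges over layer $k-1$ (layer $0$ is empty). In the *run for $t$*, the gate is evaluated at $y=g(t+o_k)$. Its output $x_v=x_v(t)$ is $1$ if the form is positive, and $0$ otherwise. We will ensure that every evaluated form has absolute value at least $1$, in the runs for all $t<2^r$.

Boolean gates meet this requirement. We use $2x+2x'-3$ for AND, $1-2x$ for NOT, $2x-1$ for copying, and $\pm1$ for constants.

For $1\le u\le2^{r+1}$, let $\Theta(u)=\lfloor2^{p-1}(g(u-1)+g(u))\rfloor$. By (6) and monotonicity,
$$\chi\big(2^pg(u')-\Theta(u)\big)\ \text{ is at least }1\text{ if }u'\ge u,\text{ and at most }-1\text{ if }u'<u.\tag{11}$$

The circuit finds the bits of $t$ in $r$ stages, starting with the most significant. In a given stage, let $t'$ be the $r$-bit number consisting of the bits found so far, then a one, then zeros. A Boolean subcircuit computes the bits of $\Theta(t'+o)$ from $t'$ and an $r$-bit constant $o$. In the following layer, say layer $k$, one gate has the form $\chi(2^py-\Theta(t'+o))$, which is affine in $y$ and those bits.

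The layout of the circuit does not depend on the values of the constants $o$. We can therefore fix it first and then set $o=o_k$ in each stage. These constants fit into $r$ bits because $d=\mathrm{poly}(r)$. By (11), the gate outputs $\mathbf 1[t\ge t']$, which is the next bit of $t$.

After the last stage, the given circuit computes the bits of $F_1(t),F_2(t),F_3(t)$, which we place in layer $d$. Copy gates carry bits between layers where needed. The whole circuit is constructed in polynomial time.

*Step 2: simulation by wires.* Let $U_{j+1}=\mathrm{mix}(U_j)$, so that $U_j$ has signal $\gamma^j$ at all times. Let $c$ be the maximum over all gates of $1+|a_v|+|b_v|+\sum_w|c_{vw}|$, and put $\rho_k=(2c)^{-k}$. For a gate $v$ in layer $k$ and $\sigma\in\{-\frac12,\frac12\}$, define
$$Z_{v,\sigma}=\mathrm{mix}\Big(\frac{\rho_{k-1}a_v}cU_{3k-2}+\frac{\rho_{k-1}(b_v+\sigma)}cU_{3k-3}+\sum_w\frac{c_{vw}}cX_w\Big),$$
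$$S_{v,\sigma}=\mathrm{sw}(Z_{v,\sigma}),\qquad X_v=\mathrm{mix}\big(\tfrac12S_{v,1/2}-\tfrac12S_{v,-1/2}\big).$$
For each $t<2^r$, the plan sets both switches of $v$ on at time $t+o_k$ if $x_v(t)=1$, and off otherwise. No switch receives two prescriptions for the same time, and all these times are less than $T_0=2^{r+1}$.

We claim that, for every gate $v$ in layer $k$ and every policy that follows the plan from time $t+o_k$ onward,
$$[X_v]_{t+o_k-1}(\gamma)=\rho_k\gamma^{3k}x_v(t)\qquad\text{for all }\gamma.\tag{12}$$
Assume this for layer $k-1$. Since $o_k+2=o_{k-1}-1$, every policy that follows the plan after time $t+o_k$ satisfies
$$\gamma[Z_{v,\sigma}]_{t+o_k+1}(\gamma)=\frac{\rho_{k-1}}c\,\gamma^{3k-1}\big(\varphi_v(\gamma)+\sigma\big),\tag{13}$$
where $\varphi_v$ uses the bits $x_w(t)$. If $x_v(t)=0$, both switches are off and (12) holds. If $x_v(t)=1$, both are on. Their signals then differ by $\rho_{k-1}\gamma^{3k-1}/c$, which again gives (12).

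The advantage of on for player $t+o_k$ is the value of (13) at $\gamma=g(t+o_k)$. There we have $|\varphi_v(\gamma)|\ge1$. So the advantage has the sign that the plan requires, and its absolute value is at least $\mu_0=\rho_d2^{-3pd}$.

Finally, suppose that each $F_i(t)$ has $f$ bits, computed by gates $v(i,0),\dots,v(i,f-1)$ of layer $d$ in increasing order of significance. Let
$$C_i=\mathrm{mix}\Big(\sum_{j<f}2^{j-f}X_{v(i,j)}\Big).$$
Since $o_d=2$, equation (12) gives $[C_i]_t(\gamma)=\rho\gamma^DF_i(t)$ with $\rho=2^{-f}\rho_d$ and $D=3d+1$. ∎
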